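# On the sample complexity of prototype-based classifiers with symmetric norms and local relevances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many examples a large-margin prototype-based classifier needs when its distance is given by an arbitrary symmetric norm on $\mathbb R^n$. The norm is either fixed or, for inputs in the unit cube, combined with locally adapted relevance terms. The answer is an explicit function of the norm, the margin, and the sorted entries of the prototypes or relevance vectors. For two classes with equally many prototypes, at most $e^{n/16}$ in total, our upper and lower bounds agree up to polylogarithmic factors and a constant factor in the margin. No kernel representation is needed. Neither the symmetry assumption nor a logarithmic dependence on $n$ can be dropped.

## 1 Introduction

A prototype-based classifier stores a few labeled vectors and gives each input the label of the closest one. Learning vector quantization (LVQ) [15] and its extension by relevance terms, GRLVQ [12], are standard ways to train such a model. Their use in high dimensions is justified by margin bounds, proved for the Euclidean metric in [7], for global relevances in [11], and for local relevances by Hammer, Schleif and Villmann [10].

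Other distances, such as Minkowski norms, are used as well [17]. Which of them generalize well, and what does it cost to adapt them? The answer proposed in [10] is kernelization: the bounds carry over to distances that become Euclidean under a fixed feature map. That paper also states that powers of an arbitrary norm have this property. This is not correct. For $q>2$ and $n\ge3$, no positive power of the $\ell_q$ distance is a squared Hilbert space distance [16]. So the question requires a different argument.

We answer it for every *symmetric* norm, that is, every norm invariant under permutations and sign changes of the coordinates. This includes the Minkowski, Orlicz and ordered weighted norms. To each prototype we assign an explicit capacity, computed from its sorted entries or from its sorted relevances.

- The sum of these capacities bounds the generalization error, however the network was trained (Theorem 1). Prototypes lie in the unit cube. Inputs may be unbounded for a fixed metric, and lie in the cube when relevances are adapted.
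- A lower bound of the same form holds for every symmetric norm and every list of normalized profiles, for two classes and $p\le e^{n/16}$ prototypes arranged in pairs (Theorem 2).

The two bounds differ by polylogarithmic factors and a constant factor in the margin. In this sense they determine the sample complexity of learning data that are separable with a margin (Corollary 3).

## 2 Prototype-based classification

A network $f$ has $p$ prototypes $w^1,\dots,w^p$ with fixed labels $c_1,\dots,c_p$. There are at least two classes, and each has a prototype. Prototype $r$ has a distance function $d_r$, and an input $x$ receives the label $c_r$ for which $d_r(x)$ is smallest. The margin of an example $(x,y)$ is
$$M_f(x,y)=\min_{c_r\ne y}d_r(x)-\min_{c_r=y}d_r(x).$$

For a distribution $P$, put $E_P(f)=P(M_f\le0)$. For $m$ independent examples, let $\hat E^\rho_m(f)$ be the fraction with $M_f<\rho$. A family of two-class networks *shatters* a set of inputs *with margin* $\rho$ if every labeling of the set is realized by a network of the family with all margins at least $\rho$.

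The letters $C,c$ denote positive universal constants, and $\log$ is the binary logarithm.

### 2.1 Symmetric norms

Let $\|\cdot\|$ be a symmetric norm on $\mathbb R^n$ with $\|e_1\|=1$. Write $z^*$ for the nonincreasing rearrangement of $(|z_1|,\dots,|z_n|)$. Shorter vectors are padded with zeros. Put
$$\varphi(k)=\|e_1+\dots+e_k\|,\qquad \omega(k)=\frac{k}{\varphi(k)},\qquad K_k(z)=z_1^*+\dots+z_k^*.$$

We use some standard facts [5, Chapter IV]. The norm is monotone in each $|z_i|$ and satisfies $\|z\|_\infty\le\|z\|\le\|z\|_1$. Hence $\varphi$ is nondecreasing. So is $\omega$, as one sees by averaging the indicators of the $k$-subsets of $\{1,\dots,k+1\}$. Let $V$ be the set of nonnegative nonincreasing vectors in the dual unit ball, with $v_{n+1}=0$. Then
$$\|z\|=\max_{v\in V}\sum_i v_iz_i^*=\max_{v\in V}\sum_k(v_k-v_{k+1})K_k(z).\tag{1}$$

### 2.2 Metric adaptation

We consider two models, where $\circ$ is the coordinatewise product.

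- **(F) Fixed metric.** Here $d_r(x)=\|x-w^r\|$, with $w^r\in[-1,1]^n$ and arbitrary $x\in\mathbb R^n$.
- **(R) Local relevances.** Here $d_r(x)=\|\lambda^r\circ(x-w^r)\|$, with $x,w^r\in[-1,1]^n$ and $\lambda^r\in[0,1]^n$. Both $w^r$ and $\lambda^r$ are learned.

A *profile* is a nonnegative nonincreasing vector $u$, and $z$ is *dominated* by $u$ if $z^*\le u$ coordinatewise. The profile $u^r$ of prototype $r$ is $(w^r)^*$ in model (F) and $(\lambda^r)^*$ in model (R). A network is *normalized* if $\|u^r\|\le1$ for all $r$.

For the Euclidean norm, model (R) with $\|\lambda^r\|=1$ is the local GRLVQ network of [10], whose relevance factors are our $(\lambda_i^r)^2$. There the margin is a difference of squared distances. Since distances are at most $2$, a margin $\rho$ in that sense gives a margin of at least $\rho/4$ in ours.

### 2.3 Generalization ability

For two classes, with data and prototypes in the Euclidean unit ball, the complexity term of [10] has order $p^2\log m/(\rho\sqrt m)$. Its proof splits a squared distance into linear and quadratic parts, which is not possible for a general norm. A nearly linear dependence of the sample size on $p$ can be obtained from results on maxima of function classes [3]. The main difficulty therefore lies in a single distance function.

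Margin bounds for linear functionals on normed spaces are studied by Mendelson and Schechtman [19]. Ashlagi, Livni, Moran and Waknine [2] show that balls with a margin can fail to be learnable in general metric spaces. Ivanov, Jung and Naszódi [14] study balls with a margin in $\ell_q$ spaces, and prove a lower bound of order $\rho^{-2}$ in every infinite-dimensional Banach space. We claim no novelty for the margin exponent of a single Minkowski ball.

The closest characterization covering all symmetric norms is that of Błasiok, Braverman, Chestnut, Krauthgamer and Yang [6]. They determine the streaming complexity up to a polynomial in $\log n$ and the inverse accuracy. That complexity is of order $n^{1-2/q}$, up to logarithms, for $\ell_q$ with $q>2$, so it does not describe the present problem.

Our proof borrows several tools. The reduction to the norms $K_k$ is used in [1], coordinate sampling at geometric rates in [13, 6], and telescoping estimators in [9]. We remove shared randomness as in [20]. The additional idea is to telescope along *lower* approximations of the coordinatewise distances. This confines the sampling noise to about $k$ coordinates, however much $x$ and $w$ cancel.

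## 3 Margin bounds for symmetric norms

### 3.1 The capacity of a profile

Let $u$ be a profile, with $u_i=0$ for $i>n$, and let $u^{(s)}=(u_s,u_{2s},u_{3s},\dots)$. For $\rho>0$ define
$$D_1(u,\rho)=\max\{s\ge1:\ \|u^{(s)}\|\ge\rho\},$$
$$D_2(u,\rho)=\max\Big\{\frac bk\min\Big(k,\frac{u_b^2\varphi(k)^2}{\rho^2}\Big):\ 1\le k\le b\le n,\ u_b\varphi(k)\ge\rho\Big\},$$
where $\max\emptyset=0$. The *capacity* of the profile and that of the norm are
$$D(u,\rho)=\max\{D_1(u,\rho),D_2(u,\rho)\},\qquad D^*(\rho)=\sup_{\|u\|\le1}D(u,\rho).$$

The quantity $D_1$ counts disjoint groups of coordinates that can each move a distance by $\rho$. The quantity $D_2$ divides the first $b$ coordinates into groups of size $k$. Each group contributes the smaller of its dimension and its squared ratio of radius to margin.

The capacity is at most $n$, is monotone in $u$, and can be computed with $O(n)$ evaluations of the norm. Since $u^{(\lfloor b/k\rfloor)}$ has $k$ entries of size at least $u_b$,
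$$k\le b,\quad u_b\varphi(k)\ge\rho\quad\Longrightarrow\quad D_1(u,\rho)\ge\lfloor b/k\rfloor\ge \frac{b}{2k}.\tag{2}$$

We give two examples, with $\rho\le1$.

*Minkowski norms.* For $\ell_q$ with $2\le q<\infty$,
$$D(u,\rho)\le\sum_i\min\{1,(u_i/\rho)^q\}\le2D(u,\rho)+1.\tag{3}$$
To see this, call the summands $\xi_i$. Then $\|u^{(s)}\|\ge\rho$ if and only if $\sum_i\xi_{is}\ge1$, and
$$s\sum_i\xi_{is}\le\sum_i\xi_i\le s-1+s\sum_i\xi_{is}.$$
This proves (3) for $D_1$. In $D_2$, the constraint $k\ge(\rho/u_b)^q$ bounds each term by $b\xi_b\le\sum_i\xi_i$.

For $q\le2$ and $\|u\|\le1$, we have $D_1\le\rho^{-q}$, and each term of $D_2$ is at most $(b/k)^{1-2/q}\rho^{-2}\le\rho^{-2}$. Profiles that are constant on their support now show that, for all $1\le q<\infty$, the capacity $D^*(\rho)$ is within a factor $2$ of $\min\{n,\rho^{-\max(2,q)}\}$.

*Sums of the largest deviations.* For the norm $K_t$,
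$$D^*(\rho)=\min\{n,\ n/(t\rho^2)\}.$$
Indeed, if $\|u\|\le1$, then $s\|u^{(s)}\|\le\|u\|_1\le n/t$, and each term of $D_2$ is at most $\omega(b)/\rho^2\le n/(t\rho^2)$. Equality holds for $u_i=1/t$, $k=t$ and $b=n$. The maximum norm thus has capacity $n$.

### 3.2 Generalization ability

Our aim is to bound the error of a network by the capacities of its profiles. We use the relative deviation bound of Bartlett [4]. Suppose that, on any $2m$ examples, a class of margin functions has a cover of radius $\rho/5$ in the maximum norm with at most $e^{\mathcal H}$ elements. Then, with probability at least $1-\delta$, every member satisfies
$$E_P\le\hat E_m^\rho+\sqrt{\hat E_m^\rho\,\Delta}+\Delta,\qquad\Delta=\frac{C(\mathcal H+\log(2/\delta))}{m}.\tag{4}$$

In both models a distance function has the form
$$d_\theta(x)=\big\|(F_i(x,\theta_i))_{i\le n}\big\|,\qquad \theta_i\in[-1,1]^2.$$
In (F), take $\theta_i=(w_i,0)$ and $F_i=|x_i-\theta_{i1}|$. In (R), take $\theta_i=(\lambda_i,\lambda_iw_i)$ and $F_i=|\theta_{i1}x_i-\theta_{i2}|$. Write $|\theta_i|$ for the maximum norm on $\mathbb R^2$. The profile $u$ consists of the sorted numbers $|\theta_i|$. We use only that $F_i\ge0$ and
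$$|F_i(x,\theta_i)-F_i(x,\theta_i')|\le2|\theta_i-\theta_i'|.\tag{5}$$

**Covering lemma.** *Let $0<\rho\le1$ and $s\in\{1,\dots,n+1\}$. On any $m$ inputs, the functions $d_\theta$ with $D(u,\rho)<s$ have a cover of radius $9\rho$ in the maximum norm with at most $\exp(Cs\log^6(2nm/\rho))$ elements.*

*Proof.* We construct a short code for $\theta$ from which all $m$ distances can be estimated. Put
$$\ell=\log(2n),\qquad L=\ln(112mn^2/\rho),\qquad Q=256\,\ell^3L.$$
Round all components of $\theta$ towards zero to multiples of $\rho/n$. By (5), distances change by at most $2\rho$, and the capacity does not increase. From now on $\theta$ and $u$ denote the rounded values.

*Step 1: Levels.* Let $b_j=2^js$, and let $J$ be the least $j\ge0$ with $b_j>n$. Then $J\le\ell$. For $j\le J$ put
$$\tau_j=u_{b_j},\qquad T_j=\{i:|\theta_i|>\tau_j\}.$$
The sets $T_j$ increase with $j$, and $|T_j|<b_j$.

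Since $s>D_1$, we have $\|u^{(s)}\|<\rho$. We claim that $s>D_2$ implies
$$\tau_j^2\,2^j\min(k,b_j)\le\rho^2\omega(k)^2\qquad(j<J,\ 2^j\le k\le n).\tag{6}$$
Let $k'=\min(k,b_j)$, so that $k'\ge2^j$. As $\omega$ is nondecreasing, it suffices to show $\tau_j^2\varphi(k')^2\le\rho^2k'/2^j$. This is clear if $\tau_j\varphi(k')<\rho$. Otherwise the pair $(k',b_j)$ occurs in $D_2$, so
$$b_j\min\Big(1,\frac{\tau_j^2\varphi(k')^2}{k'\rho^2}\Big)<s\le b_j.$$
This gives the same inequality.

*Step 2: Approximations.* Fix an input $x$ and $k\le n$. Write $z_i=F_i(x,\theta_i)$ and $\bar z_i=F_i(x,0)$. Let $j_0$ be the least $j\ge0$ with $b_j\ge k$, and let $j_1=\min(J,\lceil\log k\rceil)$. Then $j_0\le j_1$. For $j\le j_1$ define
$$a^j_i=\begin{cases}z_i,&i\in T_j,\\ (\bar z_i-2\tau_{\max(j,j_0)})_+,&i\notin T_j.\end{cases}$$
By (5), $|a^j_i-z_i|\le4\tau_j$. Moreover:

- if $j<j_0$, then $a^{j+1}$ and $a^j$ differ only on $T_{j+1}\setminus T_j$;
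- if $j_0\le j<j_1$, then $a^j\le a^{j+1}\le z$ coordinatewise.

In both cases $|a_i^{j+1}-a_i^j|\le4\tau_j$. Put $a=a^{j_1}$. Since $\tau_{j_1}\le u_{sk}$,
$$|K_k(z)-K_k(a)|\le4k\,u_{sk}\le4K_k(u^{(s)}).\tag{7}$$

For real $t$ let
$$N(t)=\#\{i:a_i>t\},\qquad H(t)=\sum_i(a_i-t)_+.$$
Then $K_k(a)=\min_t\,(kt+H(t))$, and the minimum is attained at $t=a_k^*$.

Let $\mathcal G$ be the set of multiples of $\rho/n$ within distance $3$ of $\bar z_k^*$. It has at most $7n/\rho$ elements and does not depend on $\theta$. Since $\|a-\bar z\|_\infty\le2$, it contains the least multiple $t_0\ge a_k^*$ of $\rho/n$. This point satisfies
$$N(t_0)<k,\qquad kt_0+H(t_0)\le K_k(a)+k\rho/n.\tag{8}$$

*Step 3: Sampling.* For $0\le j\le\log n$, include each coordinate in a set $S_j$ with probability $\pi_j=\min(1,Q/2^j)$. All choices are independent. For $\psi(\xi)=1_{\xi>t}$ and for $\psi(\xi)=(\xi-t)_+$, form
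$$\sum_i\psi(a_i^0)+\sum_{j<j_1}\frac1{\pi_j}\sum_{i\in S_j}\big(\psi(a_i^{j+1})-\psi(a_i^j)\big).\tag{9}$$
This gives unbiased estimates $\hat N(t)$ and $\hat H(t)$. Given $x$ and the sets $S_j$, they depend only on the numbers $\tau_j$ and the pairs $(i,\theta_i)$ with $i$ in
$$I=T_0\cup\bigcup_{j<J}(S_j\cap T_{j+1}).$$
The set $I$ does not depend on $x$, $k$ or $t$. Its expected size is at most $s+2JsQ\le3\ell sQ$.

Bernstein's inequality says that a sum of independent centered variables, bounded by $U$ and of total variance at most $W$, exceeds $\sqrt{2WL}+UL$ in absolute value with probability at most $2e^{-L}$. An increment $\zeta$ at level $j$ of (9) contributes a centered variable bounded by $2^j|\zeta|/Q$, with variance at most $2^j\zeta^2/Q$.

By Step 2, level $j$ has at most $2b_j<2k$ nonzero increments if $j<j_0$. If $j\ge j_0$, it has at most $N(t)$, because $a^j\le a^{j+1}\le a$.

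For $\hat N(t)$, note that $2^j<k$ for $j<j_1$, and that $\sum_{j<j_1}2^j<2k$. We may take $U=k/Q$ and $W=2k\max(2k,N(t))/Q$. Thus, except with probability $2e^{-L}$,
$$|\hat N(t)-N(t)|\le\tfrac12\max(2k,N(t)).\tag{10}$$

For $\hat H(t)$, suppose that $N(t)\le4k$. Then level $j$ has at most $4\min(k,b_j)$ nonzero increments, each at most $4\tau_j$ in absolute value. By (6), we may take $W=64\ell\rho^2\omega(k)^2/Q$. Since $2^j\le\min(k,b_j)$, inequality (6) also allows $U=4\rho\,\omega(k)/Q$. Thus, except with probability $2e^{-L}$,
$$|\hat H(t)-H(t)|\le\rho\,\omega(k)/\ell.\tag{11}$$

Call a draw of the sets $S_j$ *good* for $\theta$ if $|I|\le12\ell sQ$ and the following holds for all $m$ inputs, all $k$ and all $t\in\mathcal G$: inequality (10) is true, and so is (11) whenever $N(t)\le4k$. By Markov's inequality and a union bound, a draw is good with probability at least $1/2$.

*Step 4: Decoding.* Define
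$$\hat K_k=\min\{kt+\hat H(t):\ t\in\mathcal G,\ \hat N(t)\le2k\},\qquad \hat d(x)=\max_{v\in V}\sum_k(v_k-v_{k+1})\hat K_k.$$
Suppose the draw is good. By (10), the point $t_0$ takes part in the minimum, and every $t$ that takes part has $N(t)\le4k$. Hence (7), (8) and (11) give
$$|\hat K_k-K_k(z)|\le4K_k(u^{(s)})+\frac{k\rho}{n}+\frac{\rho\,\omega(k)}{\ell}.$$

Multiply by $v_k-v_{k+1}$ and sum over $k$. By (1), the first term contributes at most $4\|u^{(s)}\|\le4\rho$. The second contributes at most $\rho\varphi(n)/n\le\rho$.

For the third, let $f_i=(e_1+\dots+e_{2^i})/\varphi(2^i)$. There are at most $\ell$ of these unit vectors, and $\omega(k)\le2K_k(f_i)$ whenever $2^i\le k<2^{i+1}$. So the third term contributes at most $2\rho$. With the initial rounding, $\hat d$ is within $9\rho$ of the true distance on all $m$ inputs.

*Step 5: Counting.* There are at most $(3n/\rho)^{2n}$ rounded parameter vectors, and the law of the sets $S_j$ does not depend on $\theta$. By a union bound, some fixed list of $\lfloor2n\log(3n/\rho)\rfloor+1$ draws contains a good draw for every rounded $\theta$ under consideration.

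Encode $\theta$ by the index of such a draw, the numbers $\tau_j$, and the pairs $(i,\theta_i)$ with $i\in I$. These are $O(s\ell^4L)$ items of $O(\log(2n/\rho))$ bits each, and they determine $\hat d$. ∎

Now fix $s_1,\dots,s_p\in\{1,\dots,n+1\}$, and consider the networks with $D(u^r,\rho/100)<s_r$ for all $r$. Apply the lemma to each prototype, with $\rho/100$ and $2m$ inputs. Changing every distance by at most $9\rho/100$ changes a margin by less than $\rho/5$. So (4) applies with
$$\mathcal H=C\log^6(2nm/\rho)\sum_rs_r.$$
A union bound over the $(n+1)^p$ choices of the $s_r$ yields the following result.

**Theorem 1.** *Fix a symmetric norm, model (F) or (R), a margin $\rho\in(0,1]$, and $\delta\in(0,1)$. For every distribution $P$ on the examples of that model, with probability at least $1-\delta$, every network satisfies*
$$E_P(f)\le\hat E_m^\rho(f)+\sqrt{\hat E_m^\rho(f)\,\Delta(f)}+\Delta(f),$$
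*where*
$$\Delta(f)=\frac Cm\Big(\log^6\frac{2nm}{\rho}\ \sum_{r=1}^p\big(1+D(u^r,\rho/100)\big)+\log\frac1\delta\Big).$$

The bound refers to the profiles actually found by training. For local GRLVQ, (3) gives it a simple meaning. Up to constants and logarithms, a feature whose relevance factor exceeds $\rho^2$ counts as one parameter. Any other feature counts as its relevance factor divided by $\rho^2$.

### 3.3 Optimality of the bound

We now construct shattered sets. Put $\Lambda=\ln(4n)$, let $n\ge2$, and let $u$ be a profile with $\|u\|\le1$.

A *pair system* for $u$ is a set of inputs shattered by networks with one positive and one negative prototype, subject to three conditions. At most $n/2$ coordinates are used. In (F), the inputs have norm at most $1$ and the prototypes are dominated by $u$. In (R), the inputs are binary, the prototypes are zero, and the relevance vectors are dominated by $u$.

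**Shattering lemma.** *In each model, $u$ has a pair system with at least $D(u,\rho)/(2048\Lambda^2)$ inputs and margin $\rho/1536$.*

*Proof.* We may assume $D(u,\rho)>0$.

*Step 1: The term $D_1$.* Let $s=D_1(u,\rho)$, which is positive by (2). If $s\ge2$, take $\lfloor s/2\rfloor$ disjoint copies $y^j$ of $u^{(s)}$. If $s=1$, take one vector, consisting of the first $\lfloor n/2\rfloor$ entries of $u$. In both cases we have at least $s/3$ disjoint vectors of a common norm $\beta\in[\rho/3,1]$. Their sum is dominated by $u$ and uses at most $n/2$ coordinates.

Let labels $\varepsilon_j=\pm1$ be given. In (R), let $x^j$ be the indicator of the support of $y^j$, and put $\lambda^\pm=\sum_{\varepsilon_j=\mp1}y^j$. The correct prototype is at distance $0$ and the wrong one is at distance $\beta$.

In (F), put $x^j=y^j/\beta$ and $w^\pm=\pm\frac14\sum_j\varepsilon_jy^j$. The function
$$G_j(t)=\Big\|tx^j+\tfrac14\sum_{i\ne j}y^i\Big\|$$
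is convex, with $G_j(0)\le1/4$ and $G_j(3/4)\ge3/4$. Its slope on $[3/4,\infty)$ is therefore at least $2/3$. The margin is $G_j(1+\beta/4)-G_j(1-\beta/4)\ge\beta/3$.

In both models we have obtained at least $D_1(u,\rho)/3$ inputs with margin $\rho/9$.

*Step 2: A block size for $D_2$.* We may assume $D_2>0$. Let $(k_0,b)$ attain $D_2=D_2(u,\rho)$, and put $\tau=u_b$ and $\rho'=\rho/8$. If $k_0<4$, then $D_2\le b\le6D_1$ by (2), and Step 1 suffices.

Otherwise consider the integers $1\le k\le b/4$ with $\tau\varphi(k)\ge\rho'$. The integer $\lfloor k_0/4\rfloor$ is one of them, because $\varphi(\lfloor k_0/4\rfloor)\ge\varphi(k_0)/8$. Let $k$ be the smallest one that maximizes $\varphi(k)^2/k$. Comparison with $\lfloor k_0/4\rfloor$ gives
$$\frac bk\,T\ge D_2,\qquad\text{where }T=\min\Big(k,\frac{\tau^2\varphi(k)^2}{\rho'^2}\Big).$$

If $T<256\Lambda^2$, then $D_2\le512\Lambda^2D_1(u,\rho')$ by (2), and Step 1 with $\rho'$ suffices. So assume $T\ge256\Lambda^2$. Then $k\ge4$ and $\tau\varphi(k)\ge2\rho'$, and the choice of $k$ forces
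$$\varphi(\lfloor k/4\rfloor)<\varphi(k)/2.\tag{12}$$
Let $\kappa$ be the power of two with $k/4<\kappa\le k/2$.

*Step 3: Sensitivity of the norm.* Let $0<\eta\le1/8$, and let $y$ satisfy $\|y\|_\infty\le1/8$ and $\|y\|\le\varphi(k)/8$. For $0\le a\le\kappa/2$, consider the sorted vector consisting of

- $a$ entries $1+\eta$,
- $k-\kappa/2$ entries $1$,
- $\kappa/2-a$ entries $1-\eta$,
- the entries of $y^*$.

Call its norm $G(a)$. We claim that, for $a<\kappa/2$,
$$G(a+1)-G(a)\ge\frac{\eta\,\varphi(k)}{6k}.\tag{13}$$
Let $v\in V$ attain (1) for $G(a)$. Then
$$\tfrac78\varphi(k)\le G(a)\le\tfrac98\sum_{i\le k}v_i+\tfrac18\varphi(k),$$
so $\sum_{i\le k}v_i\ge\frac23\varphi(k)$. By (12), $\sum_{i\le k/4}v_i\le\frac12\varphi(k)$. Since $v$ is nonincreasing,
$$v_{a+1}\ge v_{\lfloor k/4\rfloor}\ge\varphi(k)/(6k).$$
Passing from $a$ to $a+1$ raises entry $a+1$ of the sorted vector by $\eta$ and lowers no entry. Testing against $v$ proves (13).

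*Step 4: A set system.* Put $R=\lfloor T/(128\Lambda^2)\rfloor$, so that $2\le R<\kappa$. Take $R$ nonconstant rows $h^1,\dots,h^R$ of the Sylvester–Hadamard matrix of order $\kappa$. The sets $A_j=\{i:h_i^j=1\}$ have size $\kappa/2$. For $\varepsilon\in\{\pm1\}^R$ put
$$\mu=\frac{1}{\sqrt{2R\Lambda}}\sum_j\varepsilon_jh^j,\qquad\text{so that}\qquad\varepsilon_j\sum_{i\in A_j}\mu_i=\frac{\kappa}{2\sqrt{2R\Lambda}}.$$

By Hoeffding's inequality, $\|\mu\|_\infty\le1$ for at least half of all $\varepsilon$. For such an $\varepsilon$, choose independent signs $\sigma_i$ with means $\mu_i$. By Hoeffding's inequality again, some outcome satisfies $|\sum_{i\in A_j}(\sigma_i-\mu_i)|\le\sqrt{\kappa\Lambda}$ for all $j$. Since $32R\Lambda^2\le\kappa$, this outcome has
$$\varepsilon_j\sum_{i\in A_j}\sigma_i\ge\frac{\kappa}{4\sqrt{2R\Lambda}}\ge\frac{k}{2\sqrt T}\ge\frac{k\rho'}{2\tau\varphi(k)}.\tag{14}$$

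By the Sauer–Shelah lemma [21], a family of at least $2^{R-1}$ sign vectors realizes all patterns on some $\lfloor R/2\rfloor$ indices. Keep only the corresponding sets $A_j$. Every labeling of them now admits signs $\sigma$ satisfying (14).

*Step 5: The networks.* Repeat this set system on $\lfloor b/(2k)\rfloor$ disjoint blocks of $\kappa$ coordinates. Add one further set $B$ of $k-\kappa/2$ coordinates. At most $b/2$ coordinates are used, and the number of sets $A$ is
$$\Big\lfloor\frac b{2k}\Big\rfloor\Big\lfloor\frac R2\Big\rfloor\ge\frac b{4k}\cdot\frac T{512\Lambda^2}\ge\frac{D_2}{2048\Lambda^2}.$$
Given labels, choose $\sigma$ on each block according to (14), and put $\sigma=0$ elsewhere.

In (F), let $\alpha=\tau\varphi(b)/\varphi(k)$, and take
$$x^A=\alpha1_{A\cup B},\qquad w^\pm=\pm\tau\sigma/8.$$
Then $\|x^A\|=\tau\varphi(b)\le\|u\|\le1$. Up to order and signs, the vectors $(x^A-w^\pm)/\alpha$ are those of Step 3 with $\eta=\varphi(k)/(8\varphi(b))$. They have the same $y^*$, which consists of at most $b$ entries $\eta$. The parameter $a$ is the number of $i\in A$ with $\sigma_i=\mp1$. By (13) and (14), the margin is at least
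$$\frac{\alpha\eta\varphi(k)}{6k}\cdot\frac{k\rho'}{2\tau\varphi(k)}=\frac{\rho'}{96}.$$

In (R), take $x^A=1_{A\cup B}$. Put $\lambda_i^\pm=\frac\tau2(1\mp\sigma_i/8)$ on the blocks and on $B$, and zero elsewhere. Step 3 applies with scale $\tau/2$, $\eta=1/8$ and $y=0$. The margin is at least $\rho'/192=\rho/1536$.

In both models the parameter vectors have at most $b$ nonzero entries, each at most $u_b$ in absolute value. They are therefore dominated by $u$. ∎

It remains to combine $g$ pair systems, where $2g\le e^{n/16}$. Place them all on the same $\lfloor n/2\rfloor$ coordinates. Divide the inputs and prototypes in (F), or the relevances in (R), by $16$. All distances within one system are then at most $1/8$.

If $g\ge2$, reserve $\nu=\lceil8\ln g\rceil<n/2-1$ further coordinates. A Hamming ball of radius $\nu/4$ contains at most a fraction $e^{-\nu/8}$ of $\{\pm1\}^\nu$. A greedy choice therefore gives $g$ sign vectors that differ pairwise in more than $\nu/4$ places. Append one of them to all inputs and prototypes of each system. In (F), scale it by $1/(2\varphi(\nu))$. In (R), give these coordinates relevance $1/(2\varphi(\nu))$.

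Distances within a system are unchanged. Distances to prototypes of another system are at least $\varphi(\lceil\nu/4\rceil)/\varphi(\nu)\ge1/4$. So the systems can be labeled independently, and all profiles still have norm at most $1$. We have proved the following.

**Theorem 2.** *Fix a symmetric norm, model (F) or (R), and $\rho>0$. Let $2g\le e^{n/16}$, and let $u^1,\dots,u^g$ be profiles of norm at most $1$. Then normalized networks with $g$ pairs of oppositely labeled prototypes shatter at least*
$$\frac1{2^{11}\ln^2(4n)}\sum_{r=1}^gD(u^r,2^{15}\rho)$$
*inputs with margin $\rho$. Outside $\lceil8\ln g\rceil$ fixed coordinates, the prototypes (F) or relevance vectors (R) of pair $r$ are dominated by $u^r$. In (F), the inputs lie in the unit ball.*

The exceptional coordinates barely affect Theorem 1. If two profiles satisfy $u'_{i+\nu}\le u_i$ for all $i$, then
$$D(u',\rho)\le2\nu+2D(u,\rho/2).$$
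For $D_1$, replace $s>\nu$ by $s-\nu$. For $D_2$, replace a pair $(k,b)$ with $b>2\nu$ by $(\min(k,b-\nu),\,b-\nu)$. Thus the two theorems match profile by profile. The exact normalization $\|\lambda^r\|=1$ of [10] can also be enforced, by adding relevance on one more coordinate where inputs and prototypes vanish.

Let $m^*$ be the least sample size with which some algorithm attains error at most $\epsilon$, with probability $0.99$, for every distribution separated with margin $\rho$ by a normalized network. The algorithm may output any classifier. If $N\ge2$ points are shattered and $\epsilon\le1/8$, then $m^*\ge(N-1)/(32\epsilon)$ [8]. Conversely, Theorem 1 applies to any normalized network that separates the sample with margin $\rho$. Since $D^*(\rho)\ge1$ for $\rho\le1$, we obtain:

**Corollary 3.** *Consider two classes with $p/2$ prototypes each, where $4\le p\le e^{n/16}$. Let $\rho\le2^{-15}$ and $\epsilon\le1/8$. For every symmetric norm, in both models,*
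$$c\,\frac{p\,D^*(2^{15}\rho)}{\epsilon\log^2n}\ \le\ m^*\ \le\ C\,\frac{p\,D^*(\rho/100)}{\epsilon}\,\log^6\frac{np}{\rho\epsilon}.$$

Up to these factors, learning local relevances on the whole cube is as hard as learning prototypes for the fixed metric on its unit ball. For the maximum norm, the sample size grows almost linearly with $n$. Hence margin bounds independent of the dimension cannot hold for arbitrary norms.

### 3.4 The role of symmetry and dimension

Finally we show, in model (F), that the symmetry assumption and a dependence on $\log n$ are both necessary. Fix $0<\gamma\le1/15$.

The greedy argument above gives $2^N$ sign vectors $\chi^S\in\{\pm1\}^{6N}$, indexed by $S\subseteq\{1,\dots,N\}$, that differ pairwise in more than a quarter of their places. Let $y^S$ be the indicator of the positive entries of $(\chi^S,-\chi^S)$, scaled to Euclidean length $1$ and placed on coordinates $N+1,\dots,13N$. The vectors
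$$v^{j,S}=(e_j+y^S)/\sqrt2\qquad(j\le N)$$
are nonnegative Euclidean unit vectors with pairwise inner products at most $7/8$. Define the norm
$$\|z\|=\max\Big\{\|z\|_2,\ (1+\gamma)\max_{S}\max_{j\in S}\langle|z|,v^{j,S}\rangle\Big\}.\tag{15}$$
Then $\|e_j-y^S\|$ equals $\sqrt2(1+\gamma)$ if $j\in S$, and $\sqrt2$ otherwise. So the prototypes $w^+=y^{S^c}$ and $w^-=y^S$ label exactly the $e_j$ with $j\in S$ as positive, with margin $\sqrt2\gamma$.

To make the norm symmetric, we use rapidly growing blocks, a classical device for symmetric bases [18]. Let $E$ map the coordinate vectors $e_i$, $i\le13N$, to the Euclidean-normalized indicators of disjoint blocks of sizes $33^{2i}$. For nonnegative unit vectors $v,v'$ and any coordinate permutation $\Pi$,
$$\langle Ev,\Pi Ev'\rangle\le\sum_{i,i'}v_iv'_{i'}\,33^{-|i-i'|}\le\langle v,v'\rangle+\tfrac1{16}.$$
In (15), replace $v^{j,S}$ by $\Pi Ev^{j,S}$ and also maximize over $\Pi$. The resulting norm is symmetric, with $\|e_1\|=1$. Since $(1+\gamma)(\frac78+\frac1{16})\le1$, the points $Ee_j$ and $Ey^S$ have the same distances as before. The dimension is $e^{O(N)}$. Comparison with the Euclidean norm and (3) give $D^*(\rho)\le2/\rho^2$.

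**Proposition 4.** *Let $0<\gamma\le1/15$ and $n\ge C$. Among the norms on $\mathbb R^n$ with $\|z\|_2\le\|z\|\le(1+\gamma)\|z\|_2$ there are*

1. *a sign-invariant norm for which two prototypes shatter $\lfloor n/13\rfloor$ points with margin $\gamma$;*
2. *a symmetric norm with $D^*(\rho)\le2/\rho^2$ for which two prototypes shatter at least $c\log n$ points with margin $\gamma$.*

*In both cases the points and prototypes lie in the unit ball.*

## 4 Discussion

For every symmetric norm, the sample complexity of large-margin prototype classification is governed by one explicit capacity. The same formula covers fixed metrics and locally adapted relevances, and it does not require a kernel. In the adaptive case, the relevance profiles that are usually inspected for interpretation also give a nearly optimal measure of the complexity of the trained network.

The agreement of our bounds is up to polylogarithmic factors and a constant rescaling of the margin. Proposition 4 shows that one factor $\log n$ is needed in general, but the exact power remains open. The lower bound in model (R) uses inputs from the cube, so smaller input domains may allow better bounds. Finally, the results are statistical: they do not show that an LVQ training rule finds a network with large margin.
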